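# Tight Size–Arity Trade-offs for Datalog Rewritings of Ontological Queries with Short Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob and Schwentick showed that a Boolean conjunctive query under tgds with the polynomial witness property has a nonrecursive Datalog rewriting of polynomial size. If the schema has arity $a\ge2$ and the database is equipped with numbers, their auxiliary predicates have arity $a+1$. We determine how small such a rewriting can be for each auxiliary arity $r$. Fix $a\geq 2$, allow conjunctive tgd heads, and let $N$ bound both the input and the chase witnesses, counted in symbols. The optimal worst-case size is then $2^{\Theta(N\log N)}$ for $r\le1$, $2^{\Theta(N)}$ for $2\le r<a$, $\Theta(N^2)$ for $r=a$, and $\Theta(N\log N/\log r)$ for $a<r\le N$. The lower bounds are unconditional, and they also hold for recursive programs with inequality and arbitrary numerical predicates. For linear tgds of bounded arity, including DL-Lite$_{\mathcal R}$, we obtain rewritings over numerical databases whose size is linear in the input, with auxiliary arity $O(|q|^\varepsilon)$. Finally, if the numbers are replaced by two constants that may occur in the data, DL-Lite$_{\mathcal R}$ needs exponential size at auxiliary arity two.

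## 1 Introduction

### 1.1 Motivation

An ontological query consists of a set $\Sigma$ of tuple-generating dependencies (tgds) and a Boolean conjunctive query $q$. A rewriting is a program that decides $(D,\Sigma)\models q$ by running on the database $D$ alone. Gottlob and Schwentick [11] proved that short chase witnesses give small rewritings. Suppose that $\gamma$ chase steps always suffice, that $\Sigma$ has $\ell$ tgds with at most $k$ body atoms each, and that the database offers enough numbers. Their nonrecursive Datalog program verifies a guessed chase sequence with $O(\gamma^3\ell k)$ atoms. Its arity is $\max(a+1,3)$, where $a$ is the arity of the schema.

It is known that the extra constants in this theorem cannot be dropped [9, 13]. That lower bound says nothing about size and arity once the constants are present. Can the size be linear in the witness? Is the additional argument position needed? Would further positions help? This paper answers the three questions together.

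### 1.2 Main Results

We measure a witness by the number of symbols in the tgds that it applies.

**Definition 1.** The *cost* of a chase sequence is the sum of the sizes of the tgds applied in it, counted with multiplicity. A pair $(\Sigma,q)$ is *$N$-bounded* if $|\Sigma|+|q|\le N$ and, whenever $(D,\Sigma)\models q$, some chase sequence on $D$ of cost at most $N$ produces a match of $q$.

The polynomial witness property (PWP) of [11] says precisely that $N$ can be chosen polynomial in $|\Sigma|+|q|$.

**Theorem 1 (informal).** *Fix the schema arity $a\ge2$ and allow conjunctive tgd heads. Over numerical databases, the smallest nonrecursive Datalog rewriting of an $N$-bounded pair has the following worst-case size.*

| Arity $r$ of the auxiliary predicates | Size |
|---|---|
| $r\le 1$ | $2^{\Theta(N\log N)}$ |
| $2\le r<a$ | $2^{\Theta(N)}$ |
| $r=a$ | $\Theta(N^2)$ |
| $a<r\le N$ | $\Theta(N\log N/\log r)$ |

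Thus the arity $a+1$ of [11] can be lowered by exactly one if polynomial size is the aim. It cannot be lowered at all if subquadratic size is the aim. At arity $a+1$ the cubic bound improves to $N\log N$, and no constant arity does better. Linear size is possible exactly when $r=N^{\Omega(1)}$.

Conjunctive heads are used only for the lower bound in the last row. Remark 2 explains what holds without them.

### 1.3 Other Results

For linear tgds of bounded arity, the witness length can be removed from the bound. Over numerical databases, size $O(|\Sigma|+|q|\log|q|)$ suffices at arity $a+1$. Size $O(|\Sigma|+|q|)$ suffices at arity $O(|q|^\varepsilon)$, for every fixed $\varepsilon>0$.

The second setting of [11] has only two constants, $0$ and $1$, in place of the numbers. If these may occur in the data, we show that binary programs for DL-Lite$_{\mathcal R}$ need exponential size. With numbers, binary programs of polynomial size exist by Theorem 1.

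### 1.4 Structure of the Paper

Section 2 fixes the model. Section 3 proves Theorem 1, beginning with the upper bounds. Section 4 treats linear tgds, DL-Lite and sticky tgds. Section 5 discusses earlier work and the origin of the techniques.

## 2 Preliminaries and Assumptions

We write $[n]=\{1,\dots,n\}$. The *size* of a formula or program is its number of occurrences of predicates, variables and constants. Every predicate of $\Sigma$ and $q$ has arity between $1$ and $a$. The number $a\ge2$ is fixed, and asymptotic constants may depend on it. We assume that $N$ is sufficiently large.

A *tgd* has the form $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where the body $\varphi$ and the head $\psi$ are nonempty conjunctions of constant-free atoms. It is in *normal form* if its head has one atom and at most one existential variable. A query $q$ is also a nonempty conjunction of constant-free atoms, with all variables existentially quantified.

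An *application* of a tgd takes a match of its body and adds its head, with fresh nulls for $\bar z$. A *chase sequence* is a finite sequence of applications. We use the standard fact that $(D,\Sigma)\models q$ iff some chase sequence on $D$ produces a match of $q$.

A database has a finite domain $\mathrm{dom}(D)$ containing all values in its facts. (Under active-domain semantics, any other elements can be listed in a unary relation that neither the query nor the program mentions.) As in [11], the *numerical database* $D_M$ adds numbers $0,\dots,M$, disjoint from $\mathrm{dom}(D)$. It also adds the relations $\mathrm{Zero}$, $\mathrm{One}$, $\mathrm{Num}=[M]$, $\mathrm{Succ}$ and $<$ on the numbers, and the inequality $\mathrm{Neq}$ on all elements.

Datalog programs have no negation and have a propositional goal. Equality is expressed by repeating variables. The *arity* of a program is the largest arity of its intensional, or auxiliary, predicates. A *rewriting* of an $N$-bounded pair is a nonrecursive program $P$ such that
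$$D_M\models P\iff(D,\Sigma)\models q\qquad\text{for all $D$ and all $M\ge N$.}$$
We use the numbers $0,\dots,N$ as constants in rules. They can be eliminated by defining one unary predicate per number from $\mathrm{Zero}$ and $\mathrm{Succ}$. This costs a constant factor and $O(N)$ further symbols.

Our lower bounds apply to a larger class of programs. Fix any finite set $K$ of constants outside all database domains, and any relations on $K$, of any arity. These may depend on $\Sigma$ and $q$. A *generalized rewriting* is a possibly recursive Datalog program that may use these constants, these relations and $\mathrm{Neq}$, and that decides $(D,\Sigma)\models q$ for every $D$.

For $r\ge2$ we put
$$\Lambda(n,r)=n\Bigl(1+\frac{\log n}{\log r}\Bigr).$$

## 3 Main Result

Let $S(N,r)$ be the maximum, over all $N$-bounded pairs, of the least size of a rewriting of arity at most $r$.

**Theorem 1.** *For every fixed $a\ge2$:*

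- *(a) $S(N,r)=2^{\Theta(N\log N)}$ if $r\le1$;*
- *(b) $S(N,r)=2^{\Theta(N)}$ if $2\le r<a$;*
- *(c) $S(N,a)=\Theta(N^2)$;*
- *(d) $S(N,r)=\Theta(N\log N/\log r)$, uniformly for $a<r\le N$.*

*In cases (c) and (d), rewritings of these sizes can be computed from $\Sigma,q,N,r$ in time polynomial in $N$. All lower bounds hold for generalized rewritings. Those in (a)–(c) hold already for tgds in normal form.*

The proof occupies this section. As in [11], one long rule guesses a chase sequence. We store the sequence in a few guessed tables and verify it with $O(N)$ lookups. The lookups are checked for consistency by permuting them into sorted order. The lower bound in (d) shows that the cost of this permutation is unavoidable.

**Disjunction with binary predicates.** Let $U$ consist of the numbers $1,\dots,M$ and the values occurring in the database relations of $\Sigma$ and $q$. Let $U_0=U\cup\{0\}$. Both sets are definable by rules of total size $O(N)$. For a relation $R$, let $R^\circ=R\cup\{(0,\dots,0)\}$. This relation is defined by two rules and has the same arity as $R$.

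A *positive formula* is built from equalities and relational atoms by $\wedge$ and $\vee$.

**Lemma 1.** *For every positive formula $\psi$ with constants from $U$, there is a conjunction of atoms of size $O(|\psi|)$, with additional variables, such that an assignment into $U$ satisfies $\psi$ iff it extends to a match of the conjunction. The conjunction uses four fixed binary relations and the relations $R^\circ$ for $R$ in $\psi$. If $R$ is nonempty, $R$ itself may be used in place of $R^\circ$.*

*Proof.* Replace each atom $R(\bar x)$ by $\bigwedge_t x_t=y_t$, with fresh variables $\bar y$, and add $R^\circ(\bar y)$ as a top-level conjunct. Since $0\notin U$, the equalities imply $R(\bar x)$. Conversely, we can choose $\bar y=\bar x$ if $R(\bar x)$ holds, and any tuple of $R^\circ$ otherwise. A nonempty $R$ serves equally well.

It remains to handle a positive combination of equalities. Define the following relations on $U_0$, each by a constant number of rules:
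$$\begin{aligned}
W(x,y)&\iff y=x\ \text{ or }\ y=0,\\
G(b,y)&\iff b=0\ \text{ or }\ y\ne0,\\
O_j(c,b)&\iff c\in\{0,1,2\}\ \text{ and }\ (c\ne j\text{ or }b\ne0)\qquad(j=1,2).
\end{aligned}$$
Give each subformula a flag variable, and give the whole formula the flag $1$. For a subformula with flag $b$, whose children have flags $b_1,b_2$, add the following atoms, where $w$ and $c$ are fresh:

- for $x=x'$, the atoms $W(x,w),\,W(x',w),\,G(b,w)$;
- for a conjunction, the atoms $G(b,b_1),\,G(b,b_2)$;
- for a disjunction, the atoms $G(b,c),\,O_1(c,b_1),\,O_2(c,b_2)$.

By induction, every subformula with a nonzero flag is true. Conversely, if the formula is true, set each flag to the truth value of its subformula. For a true subformula, let $w=x$, or let $c$ name a true disjunct. For a false one, let $w$ or $c$ be $0$. ∎

**Permutations.** A *record* is a 4-tuple over $U$.

**Lemma 2.** *Let $n\ge2$ be a power of two and let $r\ge2$. One rule body can express that a list of $n$ records is a permutation of another such list, using auxiliary predicates of arity at most $r$. Given $U$, the body and the auxiliary rules have total size $O(\Lambda(n,r))$.*

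*Proof.* A *box of width $t$* permutes $t$ records arbitrarily. We use the Slepian–Duguid theorem (see [4]). Let $t$ divide $n$, and take three columns: $n/t$ boxes of width $t$, then $t$ boxes of width $n/t$, then $n/t$ boxes of width $t$. Join every two boxes in consecutive columns by one wire. The theorem states that this network realizes every permutation of its $n$ inputs.

A box of width $2$ is a positive formula of constant size, so Lemma 1 applies to it. For powers of two $j$, we define predicates $\mathrm{Perm}_j$ of arity $8j$ that describe boxes of width $j$. By the theorem, $\mathrm{Perm}_{2j}$ has a rule consisting of $2j$ boxes of width $2$ and two $\mathrm{Perm}_j$-atoms. This rule has size $O(j)$. Hence all definitions up to $\mathrm{Perm}_t$ together have size $O(t)$.

Let $t$ be the largest power of two with $t\le n$ and $8t\le r$. If $r<16$, take $t=2$ and write the boxes out without $\mathrm{Perm}_2$. Apply the theorem recursively to the middle column until all boxes have width at most $t$. This gives $2\lceil\log_t n\rceil-1$ columns, each described by $O(n)$ symbols. ∎

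**Tables.** A *table* is an unknown function $[M]^2\to U$. Unary tables have the dummy second argument $1$. Variables and tables may be declared *numeric*, in which case their values lie in $[M]$. We allow positive formulas to contain *lookups* $f(x,x')$, where $x,x'$ are numeric terms.

**Lemma 3.** *Let $\Phi$ be a positive formula with $n$ lookups into a constant number of tables, and let $r\ge2$. The existence of tables and variable values satisfying $\Phi$ can be expressed by one rule. Apart from the relations $R^\circ$ for $R$ in $\Phi$, it needs only auxiliary predicates of arity at most $r$. Given $U$ and these relations, the total size is $O(|\Phi|+\Lambda(n,r))$.*

*Proof.* Number the tables. Working from the inside out, replace each lookup $f(x,x')$ by a fresh variable $y$ and form the record $(f,x,x',y)$. Call its first three components its *key*. Restrict each variable to $U$ or to $\mathrm{Num}$, according to its type. Suitable tables exist iff records with the same key are equal.

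This condition holds iff the records can be permuted so that each record either equals the next one or has a lexicographically smaller key. That is a positive formula of size $O(n)$ over $=$ and $<$. Repeat a record to make $n$ a power of two, and apply Lemmas 1 and 2. ∎

**Encoding a chase sequence.** Assume that $q$ and the individual tgds have pairwise disjoint variables, and treat $q$ as one more body. Number the predicates and the variables. Number the atom occurrences by $1,\dots,L$, where $L<N$ and occurrence $1$ is the first atom of $q$. The program lists the following relations, using $O(N)$ facts in total:

- $\mathrm{Pred}(o,p)$: occurrence $o$ has predicate number $p$;
- $\mathrm{Var}_t(o,v)$, for $t\in[a]$: the $t$-th argument of $o$ is variable $v$, where short atoms are padded by repeating their first argument;
- $\mathrm{Next}(o,o')$: $o'$ follows $o$ in the same body;
- $\mathrm{Last}(o)$: $o$ is the last atom of a body;
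- $\mathrm{Head}(o,h)$: $o$ is the first body atom of a tgd and $h$ is one of its head atoms;
- two unary relations listing the existential and the universal variables of $\Sigma$.

The chase sequence is laid out backwards over the *slots* $1,\dots,N$. The query comes first, and each body atom takes one slot. An application is named by its first slot, and the query is named $1$.

The numeric table $\mathrm{occ}(i)$ gives the occurrence in slot $i$. The numeric table $\mathrm{st}(i)$ gives the application to which that slot belongs. A pair of tables $\theta(j,v)$ gives the value of variable $v$ in application $j$. Here a database value $d$ is represented by $(1,d)$, and the null created for $v$ in application $j\ge2$ by $(j,v)$. Write $o[j]$ for the atom $o$ with each variable $v$ replaced by $\theta(j,v)$.

**Example 1.** Let $\Sigma=\{A(x)\to\exists z\,R(x,z)\wedge B(z)\}$, $q=R(y,w)\wedge B(w)$ and $D=\{A(d)\}$. Slots $1$ and $2$ hold the query atoms and have $\mathrm{st}=1$. Slot $3$ holds $A(x)$ and has $\mathrm{st}=3$. The values are $\theta(1,y)=\theta(3,x)=(1,d)$ and $\theta(1,w)=\theta(3,z)=(3,z)$.

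The formula $\Phi$ states that $\mathrm{occ}(1)=\mathrm{st}(1)=1$. It further states that each slot $i$ is either *idle*, meaning $\mathrm{occ}(i)=L+1$, or satisfies both of the following conditions.

1. $\mathrm{Last}(\mathrm{occ}(i))$ holds, or else slot $i+1$ exists, $\mathrm{st}(i+1)=\mathrm{st}(i)$ and $\mathrm{Next}(\mathrm{occ}(i),\mathrm{occ}(i+1))$.
2. The atom $\alpha_i=\mathrm{occ}(i)[\mathrm{st}(i)]$ is justified in one of two ways:
   - (2a) its arguments have the form $(1,d_t)$, and its predicate holds of $\bar d$ in $D$;
   - (2b) there are a slot $j>i$ and an occurrence $h$ such that $\mathrm{st}(j)=j$, $\mathrm{Head}(\mathrm{occ}(j),h)$, $h[j]=\alpha_i$, and $\theta(j,v)=(j,v)$ for every existential variable $v$ of $h$.

We use fresh numeric variables for $j$, $h$, and the numbers of the predicates and variables involved. Each slot then contributes a positive formula of constant size, apart from the database test in (2a). Altogether there are $O(N)$ lookups.

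We claim that $\Phi$ is satisfiable iff $(D,\Sigma)\models q$. If $(D,\Sigma)\models q$, take a witness of cost at most $N$. Every atom has size at least $2$, so $q$ and the applied bodies together have at most $N$ atoms. The layout described above, with the remaining slots idle, satisfies $\Phi$.

Conversely, take a solution and fix a justification for each non-idle slot. Call $j$ a *step* if $j=1$ or if $j$ is used in some justification (2b). By condition 1, the body of a step $j$ occupies slots $j,j+1,\dots$, all with $\mathrm{st}=j$.

Execute the steps $j\ge2$ in decreasing order. In step $j$, use $\theta(j,\cdot)$ on the body and create the nulls $(j,v)$. By condition 2 and induction, each body atom of step $j$ is a database fact or was produced by a larger step. Thus the application is legal. All nulls present so far have first component larger than $j$, so the new nulls are fresh. At the end, $\theta(1,\cdot)$ is a match of $q$. This proves the claim.

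**The upper bounds.** For (d), define $T(p,x_1,\dots,x_a)$ to hold if $\bar x$ is a padded tuple of the $p$-th database relation $R_p$. This takes $O(N)$ symbols and arity $a+1$. The database test becomes one atom, and Lemma 3 gives size $O(\Lambda(N,r))$. For $r\le N$ this is $O(N\log N/\log r)$.

For (c), write the database test as a disjunction over all predicates: the predicate number equals $p$ and $R_p(\bar d)$ holds. Now $|\Phi|=O(N^2)$. Apply Lemma 3 with $r=2$. All relations $R^\circ$ have arity at most $a$. Both constructions take time polynomial in $N$.

For (b), take one goal rule for each set $J$ of predicates. Build it as in (c), with the disjunction restricted to $J$ and with $R_p$ in place of $R_p^\circ$. Every such rule is sound. The rule for the set of nonempty relations of $D$ is complete on $D$, by the last sentence of Lemma 1. The program has arity $2$ and size $2^{O(N)}$.

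For (a), note that a witness uses at most $N$ database facts. Up to renaming of values, there are $2^{O(N\log N)}$ sets of at most $N$ facts. Make each one that entails $q$ under $\Sigma$ the body of a goal rule.

**Unravelling a derivation.** We turn to the lower bounds. From now on, $P$ is a generalized rewriting of arity at most $r$. Database values will sometimes be called $1,2,\dots$, but they are always outside $K$.

Let $(D,\Sigma)\models q$, and take a proof tree for the goal of $P$ on $D$. Each node $u$ carries a rule $\rho_u$ and an assignment, and has one child for each intensional body atom. Consider the pairs $(u,x)$ such that variable $x$ receives a value from $\mathrm{dom}(D)$ at $u$. For each child $u'$ of $u$, identify $(u,x)$ with $(u',x')$ whenever $x$ and $x'$ occupy the same position in the corresponding body atom of $\rho_u$ and in the head of $\rho_{u'}$.

The resulting equivalence classes form the domain of a database $C$. Its facts are the images of the database atoms in all the rules $\rho_u$. The original assignments induce a homomorphism $g\colon C\to D$.

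The same tree proves the goal on $C$. Indeed, values in $K$ are unchanged, and variables with different values in $D$ lie in different classes, so all $\mathrm{Neq}$-atoms remain true. Hence
$$(C,\Sigma)\models q.$$

Let $\mathrm{bag}(u)$ be the set of elements of $C$ represented at $u$. Call two elements *adjacent* if they occur in a common fact. The *intensional atoms* of a rule include its head.

**Lemma 4.**

1. *If all elements of a fact of $C$ lie in $\mathrm{bag}(u)$, then the fact is the image of a body atom of $\rho_u$, or all its elements are represented in one intensional atom of $\rho_u$.*
2. *If two variables of $\rho_u$ represent the same element, they are joined by a chain of variables representing that element, in which consecutive variables occur in a common intensional atom of $\rho_u$.*
3. *Let $Y\subseteq\mathrm{dom}(C)$. If any two elements of $Y$ are adjacent or have more than $r$ common neighbours, then $Y$ lies in one bag.*

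*Proof.* The nodes whose bags contain an element $c$ form a subtree $T_c$. An element in the bags at both ends of a tree edge is represented in the atom belonging to that edge. Thus at most $r$ of the subtrees contain any given edge.

For 1, suppose that the fact comes from a node other than $u$. All its elements then cross the first edge on the path from $u$ to that node. For 2, a chain of identifications that leaves $u$ by an edge must return by the same edge.

For 3, suppose that $T_c$ and $T_{c'}$ are disjoint. Then $c,c'$ are not adjacent. The subtree of each common neighbour contains the path between $T_c$ and $T_{c'}$, so there are at most $r$ common neighbours. Hence the subtrees for $Y$ intersect pairwise. By the Helly property of subtrees, they have a common node. ∎

**The lower bound in (a).** Let $n=\binom m2$, and take
$$\Sigma=\{R_p(x,y)\to A(x,y): p\in[n]\},\qquad q=\bigwedge_{1\le i<j\le m}A(y_i,y_j).$$
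This pair is $O(n)$-bounded. For each map $f$ from the pairs $i<j$ to $[n]$, let $D_f$ consist of the facts $R_{f(i,j)}(i,j)$. A homomorphism $D_f\to D_{f'}$ is strictly increasing on $[m]$. It is therefore the identity, and $f=f'$.

Unravel a proof on $D_f$. A match of $q$ gives elements $c_1,\dots,c_m$ of $C$ with $g(c_1)<\dots<g(c_m)$. So $g(c_i)=i$, and $C$ contains all facts $R_{f(i,j)}(c_i,c_j)$. By Lemma 4(3), the $c_i$ lie in one bag. Since $r\le1$, parts 1 and 2 show that the body of the corresponding rule contains a copy of $D_f$.

The database atoms of this rule also map homomorphically to $D_f$. Hence no rule serves two different maps $f$, and $P$ has at least $n^n$ rules.

**The lower bound in (b).** Let $\bar x$ consist of $a$ distinct variables. For $i\in[n]$, take the tgds $R_i(\bar x)\to A_i(\bar x)$ and $R_i'(\bar x)\to A_i(\bar x)$. Let $q=\bigwedge_iA_i(\bar x)$. This pair is $O(n)$-bounded. For $J\subseteq[n]$, let $D_J$ contain $R_i(1,\dots,a)$ for $i\in J$ and $R_i'(1,\dots,a)$ for $i\notin J$.

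The unravelling of a proof on $D_J$ contains all these $n$ facts on one tuple of $a$ distinct elements. The tuple lies in some bag. No intensional atom can represent all its elements, since $r<a$. By Lemma 4(1), the corresponding rule mentions all $n$ predicates of $D_J$. It mentions no other database predicate, because it fires on $D_J$. So $P$ has at least $2^n$ rules.

**The lower bound in (c).** An $a$-ary atom can carry a database tuple, but then it has no room to say which relation the tuple came from. We show that each relation consequently needs its own long list of atoms.

Let $m\ge a+2$ and $n=\binom m2$. Choose a family $\mathcal E$ of $n$ subsets of $[m]$ of size $a$ that includes all intervals of length $a$. We also read these sets as increasing tuples. For each $p\in[n]$, let $\Sigma$ contain
$$\begin{gathered}
V(x)\to\exists z\,\mathrm{Copy}_p(x,z),\qquad \mathrm{Copy}_p(x,z)\to \mathrm{Copy}(x,z),\\
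R_p(x_1,\dots,x_a)\wedge\bigwedge_{t\in[a]}\mathrm{Copy}_p(x_t,z_t)\to H(z_1,\dots,z_a).
\end{gathered}$$
Let
$$q=\bigwedge_{i<j}E(y_i,y_j)\wedge\bigwedge_i\mathrm{Copy}(y_i,z_i)\wedge\bigwedge_{e\in\mathcal E}H(z_{e_1},\dots,z_{e_a}),$$
where $i,j$ range over $[m]$. On any database, each derived atom needs at most $a+1$ applications. So the pair is $O(n)$-bounded. The query is entailed by the database $D_p$ on $[m]$ with facts $V(i)$ for all $i$, $E(i,j)$ for $i<j$, and $R_p(e)$ for $e\in\mathcal E$.

Call a fact *plain* if its predicate is $V$, $E$ or some $R_p$, and its arguments are distinct. A plain database has only plain facts. A set of $a$ elements has *colour $p$* if it is the set of arguments of an $R_p$-fact. A set may have several colours. An *obstruction* is a set of $m$ elements, pairwise joined by $E$ in some direction, that has $n$ different $a$-subsets of one colour.

A plain database that entails $q$ has an obstruction. Indeed, the images of the $y_i$ are distinct. Each $z_i$ maps to a null that is a $p$-copy of the image of $y_i$ for exactly one $p$. The $H$-atoms of the intervals force this $p$ to be the same for all $i$. The $H$-atoms then supply $n$ sets of colour $p$.

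For a ground atom $\alpha$, let $X(\alpha)$ be its set of arguments outside $K$. A *support* of $\alpha$ is a plain database $B$, with $X(\alpha)\subseteq\mathrm{dom}(B)$, such that

- $\alpha$ is a fact of $B$ or is derived by $P$ on $B$, and
- $B$ has no obstruction, even after all plain facts on $X(\alpha)$ are added.

Since $P$ is correct, the goal has no support.

Let $A$ be an intensional or database predicate of arity $a$, and let $\bar d$ consist of distinct database values. Call $A$ *tied to $p$* if both of the following hold:

- $A(\bar d)$ has a support in which the set $\{d_1,\dots,d_a\}$ has no colour other than $p$;
- in every support of $A(\bar d)$, this set has colour $p$.

The definition does not depend on the choice of $\bar d$. No predicate is tied to two colours.

*Claim. For each $p$, some rule of $P$ has at least $n-2$ body atoms whose predicates are tied to $p$.*

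Summing over $p$, the claim gives $|P|\ge n(n-2)$, as required.

Suppose that the claim fails for $p$. We show by induction on derivations that every atom $\alpha$ belonging to $D_p$ or derived from it has a support with the following property:
$$\text{if $X(\alpha)$ has any colour, then its only colour is $p$, and $X(\alpha)\in\mathcal E$.}\tag{$*$}$$
For the goal, this is a contradiction.

A fact of $D_p$ is its own support. Now let a rule instance derive $\alpha$ from the intensional and database atoms $\beta_1,\dots,\beta_l$, possibly together with built-in atoms. At most $n-3$ of the $\beta_j$ have predicates tied to $p$. Choose distinct $e,e'\in\mathcal E$ that differ from $X(\alpha)$ and from the sets $X(\beta_j)$ of those atoms.

If $X(\beta_j)\notin\{e,e'\}$, let $B_j$ be a support of $\beta_j$ satisfying $(*)$. Otherwise $\beta_j$ has exactly $a$ distinct arguments, all outside $K$. By $(*)$, its predicate meets the first condition for being tied to $p$. It must therefore fail the second. In this case, let $B_j$ be a support in which $X(\beta_j)$ does not have colour $p$.

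Rename elements so that $\mathrm{dom}(B_j)\cap[m]=X(\beta_j)$ and the $B_j$ are disjoint outside $[m]$. Let $B$ be their union, with $[m]$ included in its domain. Derivations are preserved under inclusion of databases, and the built-in atoms of the rule instance are unchanged. So $P$ derives $\alpha$ on $B$.

A fact of $B_j$ whose arguments lie in $[m]$ is a fact on $X(\beta_j)$. Hence a subset of $[m]$ can receive a colour from $B_j$ only if it equals $X(\beta_j)$. Since $X(\alpha)\notin\{e,e'\}$, this proves $(*)$ for $B$.

It remains to add all plain facts on $X(\alpha)$ and to exclude an obstruction $Y$.

- Suppose that $Y$ contains an element outside $[m]$. That element belongs to a single $B_j$, and so do all its neighbours. Thus $Y\subseteq\mathrm{dom}(B_j)$. Every fact on $Y$ that is missing from $B_j$ is a plain fact on $X(\beta_j)$. This contradicts that $B_j$ is a support.
- Otherwise $Y=[m]$. Within $[m]$, colour $p$ occurs only on $X(\alpha)$ and on members of $\mathcal E\setminus\{e,e'\}$, hence on at most $n-1$ sets. Any other colour occurs only on $X(\alpha)$, $e$ and $e'$, and $3<n$.

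So $B$ is a support of $\alpha$, and the claim follows.

**The lower bound in (d).** We construct $2^{\Omega(N\log N)}$ databases, each so highly connected that a single rule instance must contain all its elements. We then show that a program of size $s$ can account for only about $r^{s}$ of them.

Let $m=k^2$ and $n=k^3$. Partition $[m]$ into blocks $I_1,\dots,I_k$ of size $k$. Let $\Sigma_k$ consist of the single tgd
$$V(x_1)\wedge\dots\wedge V(x_k)\to\exists z\;\mathrm{In}(x_1,z)\wedge\dots\wedge\mathrm{In}(x_k,z).$$
Let $\mathcal F$ be the set of pairs $(i,j)\in[m]^2$ such that $i<j$, and $i\le k$ or $j=i+1$. Put
$$q_k=\bigwedge_{(i,j)\in\mathcal F}F(y_i,y_j)\ \wedge\bigwedge_{b\in[k],\,j\in I_b}\mathrm{In}(y_j,z_b)\ \wedge\bigwedge_{i\in[m],\,b\in[k]}\bigl(E(y_i,w_{ib})\wedge\mathrm{In}(w_{ib},z_b)\bigr).$$
The query has size $O(n)$. On any database, a match needs only one application for each $z_b$ that is mapped to a null. So the pair is $O(n)$-bounded.

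Let $f$ choose an element $f(i,b)\in I_b$ for all $i\in[m]$ and $b\in[k]$. There are $k^n$ such functions. Let $D_f$ have domain $[m]$ and the facts $V(i)$ for all $i$, $F(i,j)$ for $(i,j)\in\mathcal F$, and $E(i,f(i,b))$ for all $i,b$. Applying the tgd to each block shows that $(D_f,\Sigma_k)\models q_k$.

Unravel a proof on $D_f$, take a match of $q_k$ in the chase of $C$, and let $c_i$ be the image of $y_i$. The $F$-path forces $c_i\in\mathrm{dom}(C)$ and $g(c_i)=i$. In particular, the $c_i$ are distinct.

Since $C$ has no $\mathrm{In}$-facts, each $z_b$ maps to a null. This null has at most $k$ members, so they are exactly the $c_j$ with $j\in I_b$. Hence $w_{ib}$ maps to one of these. Applying $g$ shows that it maps to $c_{f(i,b)}$. Thus $C$ contains the $n$ distinct facts
$$E(c_i,c_{f(i,b)}),\qquad i\in[m],\ b\in[k].$$

Suppose first that $2\le r\le\sqrt k$. Each of $c_1,\dots,c_k$ is adjacent to all the other $c_i$. By Lemma 4(3), some $\mathrm{bag}(u)$ contains $c_1,\dots,c_m$. Let $s=|P|$, and record the following data.

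1. The rule $\rho_u$. There are at most $s$ choices.
2. For each argument position in an intensional atom of $\rho_u$, the first position of that atom representing the same element of $C$. A position with a value in $K$ points to itself. There are at most $r^s$ choices.
3. For each $i\in[m]$, a variable of $\rho_u$ representing $c_i$. There are at most $s^m$ choices.
4. A set of $n$ ordered pairs of positions, one pair for each of the $E$-facts above. The two positions represent the two arguments of the fact, and lie in one $E$-atom or one intensional atom of $\rho_u$. Such pairs exist by Lemma 4(1). At most $rs$ pairs are available, so there are at most $\binom{rs}{n}$ choices.

By Lemma 4(2), items 1 and 2 determine which variables represent the same element. Item 3 then determines all variables representing each $c_i$. Item 4 now determines the pairs $(i,f(i,b))$, and hence $f$. Therefore
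$$k^n\le s^{m+1}\,r^s\binom{rs}{n}.$$
The binomial theorem gives $\binom{rs}{n}r^{-n}\le(1+1/r)^{rs}\le\exp(s)$. Taking logarithms and using $k/r\ge\sqrt k$, we obtain
$$\tfrac12\,n\ln k\le(m+1)\ln s+s\,(1+\ln r).$$
If $s\ge n^2$, there is nothing to prove. Otherwise $(m+1)\ln s=O(k^2\ln k)=o(n\ln k)$, and so $s=\Omega(n\log n/\log r)$.

If $r>\sqrt k$, the required bound is just $\Omega(n)$. It is attained by $\Sigma=\emptyset$ and $q=A_1(x)\wedge\dots\wedge A_n(x)$, because every correct program must mention every $A_i$.

In each of the four constructions, the parameter can be chosen so that the pair is $N$-bounded and $n=\Theta(N)$. This completes the proof of Theorem 1. ∎

**Remark 1.** Give the four families of hard instances disjoint predicate names. Every atom derivable with any set of their tgds then needs at most $a+1$ applications. Together they form a class with the PWP and a linear bound on the number of chase steps.

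**Remark 2.** The normal form transformation used in [11] can increase the schema arity, which is why we work with conjunctive heads directly. For tgds in normal form and unrestricted databases, our proof of (d) gives only the bounds $\Omega(N)$ and $O(N\log N/\log r)$. We do not know whether the logarithmic factor is needed there.

It is needed for $a\ge3$ if only designated predicates may occur in the data, with $N$-boundedness and correctness required on such databases. Designate $V,E,F$, put $\mathrm{In}_k=\mathrm{In}$, and replace $\Sigma_k$ by the following tgds, with all indices in $[k]$:
$$\begin{aligned}
V(x)&\to\exists z\,L_1(x,x,z), & L_j(x,w,z)\wedge V(x')&\to\exists z'\,L_{j+1}(x',z,z'),\\
L_j(x,w,z)&\to\mathrm{In}_j(x,z), & L_{j+1}(x,w,z)\wedge\mathrm{In}_j(x',w)&\to\mathrm{In}_{j+1}(x',z).
\end{aligned}$$
A null of level $k$ represents a list of $k$ elements of $V$, and $\mathrm{In}$ relates it to exactly these elements. Each list takes $O(k^2)$ applications, so the pair remains $O(k^3)$-bounded. The lower bound proof used only databases over $V,E,F$ and applies unchanged.

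**Remark 3.** The theorem concerns the length of the program. Like the rewriting of [11], ours leaves the search for a witness to one large join. We make no claim about practical evaluation time.

## 4 Further Results

### 4.1 Linear TGDs

Here a *linear* tgd has one body atom and one head atom. A witness may contain long chains of such tgds. We contract the chains, following the proof generators of Gottlob, Manna and Pieris [10], and let the program compute the contracted tgds.

**Theorem 2.** *For every fixed $a\ge2$ there is a constant $c$ with the following property. Given a set $\Sigma$ of linear tgds and a query $q$, both of arity at most $a$, and given $r>a$, one can compute in polynomial time a nonrecursive program of arity at most $r$ and size*
$$O\bigl(|\Sigma|+\Lambda(|q|,r)\bigr)$$
*that decides $(D,\Sigma)\models q$ on every $D_M$ with $M\ge c(|\Sigma|+|q|)$. In particular, for fixed $\varepsilon>0$, arity $\max(a+1,\lceil|q|^\varepsilon\rceil)$ permits size $O(|\Sigma|+|q|)$.*

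*Proof.* Take $a$ *old* and $2a$ *new* variables. Form a graph whose nodes are all atoms over these variables and the predicates of $\Sigma$ and $q$. Draw an edge from $\beta$ to $\beta'$ if applying a tgd to $\beta$ yields $\beta'$, with the nulls named by distinct new variables not occurring in $\beta$. The graph has $O(|\Sigma|+|q|)$ nodes and edges.

A *shortcut* is a tgd $\alpha\to\exists\bar z\,\beta$, where $\alpha$ has only old variables, $\beta$ is reachable from $\alpha$, and $\bar z$ lists the new variables of $\beta$. By induction on paths, $\Sigma$ implies every shortcut.

Let $q$ have $n$ atoms and suppose that $(D,\Sigma)\models q$. We show that $2n$ applications of shortcuts suffice. The atoms of a witnessing chase sequence form a forest rooted in $D$, where the parent of an atom is the atom from which it was first derived. Mark the images of the query atoms, and close the marked set under lowest common ancestors. At most $2n$ atoms are marked.

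Join each marked non-root atom to its nearest marked proper ancestor, or to its root if there is no such ancestor. These paths are edge-disjoint, so they create disjoint sets of nulls. Along one path, name the terms of the top atom injectively by old variables. Name each null, when it is created, by a new variable absent from the current atom. There are enough new variables for this, and the naming remains injective on each atom. The path therefore gives a shortcut producing its bottom atom from its top atom. Applying these shortcuts from the roots downwards produces a match of $q$.

Now use the formula $\Phi$ of Section 3 with $3n$ slots. The occurrences are the atoms of $q$ and the nodes of the graph. Each node counts as a body of length one, and the new variables count as existential. Let $\mathrm{Head}(\alpha,\beta)$ hold if $\alpha$ and $\beta$ form a shortcut. This relation is defined from the list of edges by repeated squaring, with $O(\log(|\Sigma|+|q|))$ further rules of constant size.

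One change to $\Phi$ is needed. Add a numeric table $\mathrm{hd}$, and require $h=\mathrm{hd}(j)$ in (2b). Each step then uses a single shortcut, and the correctness proof of Section 3 applies to chase sequences of shortcuts.

With the relation $T$ for the database test, $\Phi$ has size $O(n)$. The listed relations, $T$, $U$ and the numerical constants take $O(|\Sigma|+|q|)$ symbols. Lemma 3 gives the stated bound. ∎

### 4.2 DL-Lite

The positive inclusions of DL-Lite$_{\mathcal R}$ are linear tgds of arity two, and they have the PWP [11]. Over numerical databases, they therefore admit

- binary rewritings of polynomial size,
- ternary rewritings of size $O(|\Sigma|+|q|\log|q|)$, and
- rewritings of linear size and arity $O(|q|^\varepsilon)$.

The binary disjunction in Lemma 1 uses three values. The next theorem shows that two do not suffice.

**Theorem 3.** *There are sets $\Sigma_n$ of positive DL-Lite$_{\mathcal R}$ inclusions and queries $q_n$, of size polynomial in $n$, with the following property. Let $P$ be a possibly recursive Datalog program of arity at most two that may use $\mathrm{Zero}$, $\mathrm{One}$ and $\mathrm{Neq}$. If $P$ decides $(D,\Sigma_n)\models q_n$ on all databases with domain $\{0,1\}$, where these constants may occur in facts, then $|P|\ge2^{n^{\Omega(1)}}$.*

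*Proof.* We use two published results.

First, Kikot et al. [13, Lemmas 2 and 3 of the arXiv version] consider any family of monotone Boolean functions $f_n\colon\{0,1\}^n\to\{0,1\}$ in NP. They construct $\Sigma_n,q_n$ of polynomial size such that
$$\bigl(\{A_0(0)\}\cup\{Z_{0,j}(0):x_j=1\},\ \Sigma_n\bigr)\models q_n\iff f_n(\bar x)=1.$$
We drop their disjointness axioms, which these databases do not violate, and express their qualified existential restrictions with fresh roles.

Second, for a suitable clique size, the clique function needs monotone circuits of size $2^{n^{\Omega(1)}}$ [2].

It suffices to simulate $P$ on the domain $\{0,1\}$ by a monotone circuit of size polynomial in $|P|$. Fix a rule and a ground instance of its head, and regard the remaining variables of the rule as Boolean variables. Each body atom has at most two variables. Each currently false ground instance of a body atom forbids one assignment to them, and so contributes a clause with at most two literals. The rule derives the given head iff the resulting 2-CNF is satisfiable.

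A 2-CNF is unsatisfiable iff it has an empty clause, or some literal and its negation reach each other in its implication graph [3]. Reachability has monotone circuits of polynomial size. Hence "the rule does not derive this head" has a polynomial monotone circuit in the inputs "this ground atom is false". The dual circuit computes "the rule derives this head" from the inputs "this ground atom is true".

There are at most $4|P|$ intensional ground atoms. So $4|P|$ rounds of these circuits compute the least fixpoint. Substitute $x_j$ for $Z_{0,j}(0)$, and substitute their fixed truth values for the other extensional atoms. The result is a monotone circuit for $f_n$ of size polynomial in $|P|$. ∎

### 4.3 Sticky TGDs

No variable occurs twice in the body of the tgd in $\Sigma_k$, so $\Sigma_k$ is sticky [6]. The pairs $(\Sigma_k,q_k)$ use only the predicates $V,\mathrm{In},E,F$ and have size $\Theta(k^3)$. The proof of Theorem 1(d) therefore gives a lower bound in terms of the input size alone.

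**Corollary 1.** *For sticky tgds with conjunctive heads over a fixed binary signature, and for every fixed $r$, generalized rewritings of arity at most $r$ need size $\Omega(n\log n)$ in the worst case, where $n=|\Sigma|+|q|$. This holds already for a single nonrecursive tgd.*

## 5 Related Work on Query Rewriting

The closest work is that of Gottlob and Schwentick [11]. We take from it the numerical databases, the rule that guesses a chase sequence, the naming of nulls by their time of creation, and the relation $T$ of arity $a+1$. Lemma 1 is a binary version of their simulation of Boolean gates, in the style of Tseitin's translation.

Kikot et al. [13] and Gottlob et al. [9] proved exponential lower bounds for positive existential and nonrecursive Datalog rewritings without extra constants. They also obtained polynomial positive existential rewritings with two constants. Bienvenu et al. [5] classified the constant-free case by query shape and ontology depth. Theorem 3 uses the instances of [13] unchanged; its new ingredient is the monotone simulation of binary programs over two elements. Gottlob, Manna and Pieris [10] obtained polynomial combined rewritings for linear tgds of unbounded arity, a case that we do not treat. We know of no earlier matching size bounds for rewritings over numerical databases.

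Checking memory accesses by sorting is a classical idea in simulations of nondeterministic random-access machines [12]. The permutation networks are those of Clos and Beneš [4], and the counting argument for such networks goes back to Shannon [15]. A Datalog program can reuse its predicates arbitrarily often, so that argument does not apply directly. The proof of Theorem 1(d) first confines the choice of a witness to a single rule instance.

Unravellings of Datalog proofs are standard [7], also in the presence of inequality [8]. Arity hierarchies are known for Datalog [1] and for linear Datalog rewritings of $\mathcal{EL}$ queries [14]. They concern which queries can be expressed at all. The queries considered here are all expressible at arity zero, and the arity governs their size.

## References

1. F. Afrati, S. Cosmadakis. Expressiveness of restricted recursive queries. STOC 1989.
2. N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
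3. B. Aspvall, M. Plass, R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.* 8, 1979.
4. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
5. M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Ontology-mediated queries: combined complexity and succinctness of rewritings via circuit complexity. *J. ACM* 65, 2018.
6. A. Calì, G. Gottlob, A. Pieris. Towards more expressive ontology languages: the query answering problem. *Artif. Intell.* 193, 2012.
7. S. Chaudhuri, M. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *J. Comput. Syst. Sci.* 54, 1997.
8. T. Feder, M. Vardi. Homomorphism closed vs. existential positive. LICS 2003.
9. G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artif. Intell.* 213, 2014.
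10. G. Gottlob, M. Manna, A. Pieris. Polynomial rewritings for linear existential rules. IJCAI 2015.
11. G. Gottlob, T. Schwentick. Rewriting ontological queries into small nonrecursive Datalog programs. arXiv:1106.3767, 2011; also KR 2012.
12. Y. Gurevich, S. Shelah. Nearly linear time. Logic at Botik, 1989.
13. S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Exponential lower bounds and separation for query rewriting. ICALP 2012; arXiv:1202.4193.
14. C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. arXiv:1904.12533.
15. C. E. Shannon. Memory requirements in a telephone exchange. *Bell Syst. Tech. J.* 29, 1950.
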